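# PATHS FOR OUTCOMES: THE SHARP FORECAST BUDGET OF A SEQUENTIAL CALIBRATION AUDIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An auditor who can only sample a forecaster spends two resources: paths at each origin and outcomes over time. We determine their exchange rate for the projection-residual claim introduced in PathTail. Consider $p$ nuisance features with conditioning parameter $\kappa$, a component of size $\epsilon$, and a horizon $T$ superpolynomial in $p$. Over an explicit parameter range, the minimax number of paths per origin is

$$(1+o(1))\,\frac{\kappa\log^2(p\sqrt\kappa/\epsilon)}{4\log T}.$$

The lower bound covers every anytime-valid audit. A conservative score built from regression sweeps with complex step sizes attains it. We also show that worst-case efficiency relative to a known forecast law passes from zero to one at $\kappa\log p$ paths, within a window of order $\kappa$. Above this cutoff, an explicit exact score–companion pair is asymptotically efficient. A constant fraction below it, every exact pair needs stretched-exponentially many outcomes.

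## 1 INTRODUCTION

Many forecasters expose their predictive law only through sampled trajectories. PathTail (Anonymous, 2027) audits the part of their error that remains after a population projection. It constructs scores that preserve this component exactly and finds the smallest forecast budget, $q\le p$, at which they exist. Its experiments show that existence says little about detection. They leave open how many paths a powerful audit needs, and whether that audit should be exact.

The choice matters. Take $\kappa=4p$, a fixed effect size and $\kappa$ paths per origin. In the worst case, every exact pair needs at least $e^{cp}$ outcomes. The best valid audit needs $\exp\{(9/16+o(1))\log^2p\}$. Our contributions are:

- **A sharp exchange rate between paths and outcomes.** We find the minimax budget over all valid audits, including its leading constant. It can be far smaller than the nuisance dimension (Section 3).
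- **A cutoff for oracle efficiency.** Sample access becomes as efficient as knowledge of the forecast law at $\kappa\log p+O(\kappa)$ paths. An exact pair attains the cutoff (Sections 4.1–4.2).
- **The cost of exactness.** Below the cutoff, exact pairs cannot follow the optimal exchange rate (Section 4.3).

## 2 THE AUDIT PROBLEM AND A HIDDEN OBSTRUCTION

### 2.1 Defining Validity and the Budget

A *design* consists of features $\phi:\mathcal Y\to\mathbb R^p$ and a target $f$. We require $\|\phi\|\le1$, $|f|\le1$, and constants in the span of the features. For a predictive law $P$ with $G=\mathbb E_P\phi\phi^\top\succ0$ and an outcome law $Q$, put

$$\beta=G^{-1}\mathbb E_P[\phi f],\qquad r_P=f-\phi^\top\beta,\qquad \Delta(P,Q)=\mathbb E_Q r_P .$$

Call $P$ *$\kappa$-regular* if $G\succeq I/\kappa$, which forces $\kappa\ge p$. For a partition, the least such $\kappa$ is the reciprocal of the smallest cell mass. For features that are whitened and then scaled into the unit ball, it is the maximum leverage.

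At origin $t$, the laws $(P_t,Q_t)$ may depend on the past and on unobserved randomness. The auditor receives $M$ iid paths from $P_t$ and an independent outcome from $Q_t$. An *audit* is a possibly randomized stopping time $T_{\rm stop}$. Fix $\alpha\in(0,1/2)$. The audit is *valid* if

$$\Pr(T_{\rm stop}<\infty)\le\alpha\quad\text{whenever }\Delta(P_t,Q_t)\le0\text{ for all }t.$$

As in PathTail, the null carries no regularity assumption. A bounded pair $(U,B)$ is *exact* if

$$\mathbb E\,U(X_{1:M},y)=c(P)r_P(y),\qquad \mathbb EB=c(P)\ge0$$

for all $P$ and $y$. We state results at tolerance zero. Both constructions below also accommodate a tolerance $\tau\ge0$, by subtracting $\tau$ or $\tau B$ respectively.

### 2.2 One Empty Cell Can Reverse the Component

All our lower bounds use one finite design. Let $p\ge4$, $\kappa\ge4p$, $K=p-2$ and $\upsilon=1/(K\sqrt\kappa)$. Write $e_0,e_*,e_1,\dots,e_K$ for the standard basis.

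Table 1: **The probe design.** Every state satisfies $2\phi_0+\sum_{j=1}^K\phi_j=1$.

| State | $\phi$ | $f$ |
|---|---|---|
| hub $\pm$ | $\tfrac12e_0\pm2\kappa^{-1/2}e_*$ | $\pm1$ |
| cell $(j,\pm)$ | $e_j$ | $\pm1$ |
| probe $j$ | $\tfrac12(1-\upsilon)e_0+\upsilon e_j$ | $1$ |
| $y_\pm$ | $K^{-1}\sum_{j=1}^Ke_j\mp\tfrac12e_*$ | $0$ |

A *balanced* law gives the hub mass at least $1/2$ and splits the hub and each cell equally between signs. It gives no mass to $y_\pm$, and charges probe $j$ exactly when cell $j$ has mass zero.

For such a law, least squares fits the hub and the charged probes perfectly. Thus $\beta_0=0$ and $\beta_*=\sqrt\kappa/2$, while $\beta_j=K\sqrt\kappa$ on empty cells and $\beta_j=0$ on the others. Let $Q^+$ be uniform on the states $(j,+)$. With $z$ empty cells,

$$r_P(y_\pm)=\sqrt\kappa\,(\pm\tfrac14-z),\qquad \Delta(P,Q^+)=1-z\sqrt\kappa. \tag{1}$$

These values hold however small the probe masses are. Before raising an alert, a valid audit must therefore exclude an unseen empty cell.

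A balanced law is $\kappa$-regular when all cell masses are at least $1/\kappa$. Let $P^\circ$ be the one whose cell masses all equal $1/\kappa$.

### 2.3 Related Work

McCormack (2025) and PathTail relate polynomial degree to the existence of unbiased tests and scores. Zheng & Wang (2026) derive minimax replication budgets for a different projection-based test. Johnson et al. (2024) use paired samples to certify a learned conditional law. Our evidence updates are standard bets (Waudby-Smith & Ramdas, 2024).

The closest rate is the support-size sample complexity of Wu & Yang (2019), obtained up to constants by Chebyshev approximation and moment matching. We also borrow Bessel smoothing from species estimation (Orlitsky et al., 2016), and duality combined with complex analysis from Polyanskiy & Wu (2019). Kong & Valiant (2018) and Agarwal et al. (2017) estimate polynomial approximations to an inverse covariance. Two further steps give the sharp constant here. One transfers count estimators to noncommuting features. The other builds indistinguishable mixtures that satisfy the required sign constraint at every origin.

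Determinant weighting is an established correction for regression bias (Dereziński et al., 2022). The concentration guarantee of Dereziński & Mahoney (2019) uses batches of order $\kappa p$, up to logarithms. Kahalé (2024) removes the bias using an unbounded random number of samples. Our exact pair has a fixed budget and combines a different determinant with tail-averaged Kaczmarz iteration (Epperly et al., 2024).

## 3 FORECAST BUDGETS AT A GIVEN HORIZON

### 3.1 How Many Paths Does Detection Require?

Let $M^*(p,\kappa,\epsilon,T)$ be the least $M$ for which every design has a valid audit with the following power guarantee:

$$\Pr(T_{\rm stop}\le T)\ge1-\alpha\quad\text{whenever every $P_t$ is $\kappa$-regular and }\Delta(P_t,Q_t)\ge\epsilon.$$

**Theorem 1 (Minimax forecast budget).** *Let $p\to\infty$, with $\kappa\ge4p$, $0<\epsilon\le1$ and $\sqrt\kappa/\epsilon\le p^{\sqrt2}$. Suppose that $\log T/\log p\to\infty$ and $\log T=p^{o(1)}$. Then*

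$$M^*(p,\kappa,\epsilon,T)=(1+o(1))\,\frac{\kappa\log^2(p\sqrt\kappa/\epsilon)}{4\log T}.$$

An auditor who knows $P_t$ needs only $O(\kappa/\epsilon^2)$ outcomes. By Theorem 1 and monotonicity in $T$, no polynomial number of outcomes compensates for a budget $o(\kappa\log p)$. In the other direction, if $\kappa\asymp p$ and $\log T\gg\log^2p$, then $o(p)$ paths suffice. Every empirical Gram matrix is then singular. The lower bound includes adaptive acquisition with cap $M$.

For necessity, we approximate an empty cell by signed mixtures of occupied cells at many levels of accuracy. Spreading these perturbations across cells gains a factor of about $p$ for each empty cell. A sixth-order inclusion–exclusion identity turns the signed mixtures into a null and an alternative (Appendices A.2–A.3).

### 3.2 A Score That Attains the Budget

Write $\phi_i=\phi(X_i)$ and $f_i=f(X_i)$. A *sweep* with step $\eta$ starts at $R_0=I$, $w_0=0$ and sets

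$$R_i=(I-\eta\phi_i\phi_i^\top)R_{i-1},\qquad w_i=(I-\eta\phi_i\phi_i^\top)w_{i-1}+\eta\phi_if_i. \tag{2}$$

Each factor is a contraction throughout the complex disc $|1-\eta|\le1$. For a partition, $R_i$ is diagonal, with entries $1-\eta$ raised to the cell counts. Integrating over $\eta$ therefore extends count estimators to arbitrary features.

We use this to estimate $F(G)$ and $\{I-F(G)\}\beta$, for a filter $F$ that equals one at zero and is tiny on $[1/\kappa,1]$. The second estimate supplies the residual. The trace of the first supplies a penalty that protects validity when $G$ is nearly singular. The score takes $O(M^2p^2)$ arithmetic operations (Appendix A.1).

## 4 EXACT PAIRS AND ORACLE EFFICIENCY

### 4.1 When Do Samples Match a Known Forecast Law?

Fix a regular $P$ with $\sigma^2=\mathbb E_Pr_P^2>0$. For small $\epsilon$, the law $Q_\epsilon=(1+\epsilon r_P/\sigma^2)P$ has component $\epsilon$. Suppose $(P,Q_\epsilon)$ occurs at every origin. With known forecast laws, the optimal expected detection time is asymptotic to $2\sigma^2\epsilon^{-2}\log(1/\alpha)$. Define

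$$\operatorname{eff}_M(P)=\liminf_{\epsilon\downarrow0}\frac{2\sigma^2\epsilon^{-2}\log(1/\alpha)}{\inf\mathbb E\,T_{\rm stop}},$$

where the infimum runs over valid audits with $M$ paths. Let $\operatorname{eff}^*_M$ be its infimum over designs and $\kappa$-regular laws.

**Theorem 2 (Efficiency cutoff).** *Let $p\ge4$ and $\kappa\ge4p$, and write $M=\kappa(\log p+s)$. For an absolute constant $C$,*

$$\operatorname{eff}^*_M\ge1-C/s\quad(s>0),\qquad \operatorname{eff}^*_M\le8e^{s}\quad(s\le0).$$

*An exact pair achieves the first bound. For every $M$, also $\operatorname{eff}^*_M\le M/(M+\kappa)$.*

The last inequality shows that the loss $1/s$ has the correct order for $s\ge\log p$. Appendix A.5 gives the proof.

### 4.2 The Sweep Pair

Split the budget as $M=n+m$. Run (2) with $\eta=1$ on the first $n$ paths, and put

$$B=\det(I-R_n),\qquad v_0=\operatorname{adj}(I-R_n)\,w_n .$$

When $B\neq0$, the vector $v_0/B$ is the fixed point of the sweep. Continue with the remaining paths:

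$$v_i=v_{i-1}+\phi_{n+i}\big(Bf_{n+i}-\phi_{n+i}^\top v_{i-1}\big),\qquad U(y)=Bf(y)-\phi(y)^\top\frac1m\sum_{i=0}^{m-1}v_i .$$

**Proposition 3 (Sweep identity and variance).** *The pair $(U,B)$ is exact. If $\lambda_1,\dots,\lambda_p$ are the eigenvalues of $G$, then*

$$c(P)=\sum_{J\subseteq[p]}(-1)^{|J|}\Big(1-\sum_{j\in J}\lambda_j\Big)^n. \tag{3}$$

*Suppose that $P$ is $\kappa$-regular, $\mu:=pe^{-n/\kappa}\le1$ and $m\ge\kappa$. Then $c(P)\ge1-\mu$, and for an independent $Y\sim P$,*

$$\mathbb E\,U(Y)^2\le\sigma^2(1+C\mu+C\kappa/m).$$

Expression (3) is the probability that $n$ draws collect all $p$ coupons when coupon $j$ has probability $\lambda_j$. For general features, the eigenvalues thus take the role that cell masses have in PathTail's partition score. Appendix A.4 gives the proof.

### 4.3 What Does Exactness Cost Below the Cutoff?

**Proposition 4 (Exact pairs require coverage).** *In the probe design, let $P_t=P^\circ$ and $M=\kappa(\log p+s)$ with $s\le0$. For any outcome laws, any mixture of nonnegative betting products $\prod_t(1+\lambda_tU_t)$ formed from exact scores reaches $1/\alpha$ by time $T$ with probability at most*

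$$\alpha+T\exp(-e^{-s}/4).$$

At budget $(1-\delta)\kappa\log p$, exact pairs therefore need at least of order $\exp(p^\delta/4)$ outcomes. Throughout the range of Theorem 1, they need $(1-o(1))\kappa\log p$ paths. This exceeds $M^*$ by a factor of order $\log T/\log p$. Appendix A.6 gives the proof.

## 5 DISCUSSION AND CONCLUSION

The statistical threshold for a residual audit is $\kappa\log p$ paths. Above it, exactness is asymptotically free. Well below it, conservative scores trade outcomes for paths at the rate in Theorem 1, and exact scores cannot.

These are worst-case results for capped budgets. Particular designs, or forecast laws that can be predicted from side information, may be easier. Theorem 2 takes the small-effect limit first, and the available deterministic bound on the Sweep score is exponential in $p$. We do not determine the optimal exponent of $T$ at polynomial horizons, or the sharp constant when $\sqrt\kappa/\epsilon>p^{\sqrt2}$.

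## A PROOFS AND SCORE CONSTRUCTIONS

In A.1–A.3, fix $\delta\in(0,1/4)$, take $p$ large, and write

$$L=\log p,\qquad D=\log(\sqrt\kappa/\epsilon),\qquad \ell=L+D.$$

The hypotheses give $L/2\le D\le\sqrt2L$. In these three subsections, constants may depend on $\alpha$ and $\delta$. Theorem 1 follows from them by letting $\delta\downarrow0$. Later constants are absolute.

### A.1 Sufficiency in Theorem 1

Set

$$\Omega=(1+\delta)\ell,\quad S=(1-\delta)\log T,\quad m=\frac{\kappa\Omega^2}{4S},\quad M=\lceil(1+\delta)m\rceil .$$

Then $p^{1-o(1)}\le m\le p^C$.

**The filter.** Define

$$\mathcal J(x)=\sum_{k\ge0}\frac{(-x)^k}{k!^2}=J_0(2\sqrt x),\qquad \mathcal K(x)=\sum_{k\ge0}\frac{x^k}{k!(k+1)!}.$$

For $x\ge0$ we have $|\mathcal J(x)|\le1$. Hence $\mathcal K(-x)=-\mathcal J'(x)=\int_0^1\mathcal J(vx)\,dv$ also has modulus at most one. Put $z=\Omega^2/4$. The inequality $\binom{2k+1}{k}\ge2^{2k+1}/(2k+2)$ gives

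$$\mathcal K(z)\ge2(\cosh\Omega-1)/\Omega^2\ge1/\xi,\qquad \xi:=2\Omega^2e^{-\Omega}.$$

Take the Kaiser–Bessel filter $F(x)=\mathcal K\{z(1-\kappa x)\}/\mathcal K(z)$. Termwise beta integration gives Sonine's identity

$$\mathcal K\{z(1-\kappa x)\}=\int_0^1\mathcal J(vz\kappa x)\,\mathcal J\{-(1-v)z\}\,dv .$$

The second factor is positive. Thus $F(x)=\mathbb E\,\mathcal J(Vz\kappa x)$ for a random variable $V\in[0,1]$. Consequently, for $x\ge0$,

$$F(x)\ge-\xi,\qquad |F(x)|\le\xi\ \text{ if }x\ge1/\kappa,\qquad |1-F(x)|\le\min(2,z\kappa x)\le\Omega\sqrt{\kappa x}. \tag{A.1}$$

**Estimating the filter.** For an entire function $h$, define

$$\mathcal Lh=\mathbb E_V\frac1{2\pi i}\oint_{|\eta-1|=1+1/M}h(\eta)\,e^{VS/\eta}\,\frac{d\eta}{\eta}.$$

This map replaces $\eta^k$ by $\mathbb E(VS)^k/k!$. In particular, $\mathcal L1=1$ and $\mathcal Le^{-\eta mx}=F(x)$. On the contour, $\operatorname{Re}(1/\eta)\le1/2$ and $|\eta|\ge1/M$, so

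$$\|\mathcal Lh\|\le2Me^{S/2}\max\|h\|.$$

The normal matrix $I-\eta\phi\phi^\top$ has eigenvalues on the segment from $1$ to $1-\eta$. Therefore $\|R_n\|\le e^{n/M}$ and $\|w_n\|\le3ne^{n/M}$ on the contour.

Independence gives $\mathbb ER_n=(I-\eta G)^n$ and $\mathbb Ew_n=(I-\mathbb ER_n)\beta$. For an independent $N\sim\operatorname{Poisson}(m)$, it follows that

$$\mathbb E\,\mathcal LR_N=F(G),\qquad \mathbb E\,\mathcal Lw_N=\tilde\beta:=\{I-F(G)\}\beta.$$

With $\Lambda=4\Omega\sqrt\kappa$, define the real score

$$Z_N=f(Y)-\phi(Y)^\top\mathcal Lw_N-\Lambda\{\operatorname{tr}\mathcal LR_N+(p+1)\xi\}-\epsilon/4 .$$

**Its mean.** Let $\rho=\|F(G)\|$. By (A.1), $\operatorname{tr}F(G)+(p+1)\xi\ge\rho$. Since $\|G^{1/2}\beta\|^2\le\mathbb Ef^2\le1$, (A.1) also gives $\|\tilde\beta\|\le\Lambda/4$.

- If $\rho\le1/2$, then $\|\beta\|\le\Lambda/2$ and $\|\beta-\tilde\beta\|\le\rho\Lambda/2$. Thus $\mathbb EZ_N\le\Delta-\epsilon/4$.
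- If $\rho>1/2$, then $\mathbb EZ_N\le1+\Lambda/4-\Lambda/2-\epsilon/4\le-\epsilon/4$.

So $\mathbb EZ_N\le-\epsilon/4$ under every null pair. For regular $P$ we have $\rho\le\xi$, and

$$\mathbb EZ_N\ge\Delta-4\Lambda p\xi-\epsilon/4\ge\Delta-\epsilon/2,$$

because $4\Lambda p\xi=32\Omega^3e^{-\delta\ell}\epsilon$.

Now use $Z=Z_{\min(N,M)}$, which needs at most $M$ paths. By Cauchy–Schwarz and the Poisson tail bound, truncation changes the mean by at most

$$p^Ce^{S/2}\,\mathbb E\big[Ne^{N/M}\mathbf 1\{N>M\}\big]\le p^Ce^{S/2-\delta^2m/6}\le\epsilon/4,$$

uniformly in $(P,Q)$. Hence $\mathbb EZ\le0$ under the null and $\mathbb EZ\ge\epsilon/4$ under the alternative. Also $|Z|\le H:=p^Ce^{S/2}$.

**The audit.** Take $\lambda=\epsilon/(8H^2)$ and stop when $\prod_t(1+\lambda Z^{(t)})\ge1/\alpha$, where $Z^{(t)}$ is the score at origin $t$. Ville's inequality gives validity.

Each log factor is at least $\lambda(Z^{(t)}-\epsilon/8)$. Under the alternative, Chebyshev's inequality for martingales shows that log wealth at time $T$ is at least $\lambda(T\epsilon/8-H\sqrt{T/\alpha})$ with probability at least $1-\alpha$. This exceeds $\log(1/\alpha)$ once $T\ge CH^2/\epsilon^2$. That condition holds because $H^2/\epsilon^2\le p^CT^{1-\delta}$. □

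### A.2 Imitating One Empty Cell

For the lower bound, set

$$A=\lfloor(1-\delta)\ell\rfloor,\quad \theta=\frac{A^2}{4(1+\delta)^2\log T},\quad b=\frac1{8(1+\delta)\theta},\quad x_{\max}=1+\frac{\log T}{2\delta\theta}.$$

Then $e^{-bA^2}=T^{-(1+\delta)/2}$ and $p^{-o(1)}\le\theta=o(\log p)$. For a signed measure $\mu$ on $[0,\infty)$, write $\|\mu\|$ for its total variation. Its *count law* is

$$\widehat\mu(n)=\int e^{-\theta x}\frac{(\theta x)^n}{n!}\,\mu(dx).$$

**Lemma 5.** *For $1\le a\le A$, there is a signed measure $\mu_a$ on $[1,x_{\max}]$ of mass one with*

$$\|\mu_a\|\le2e^a,\qquad \|\widehat\delta_0-\widehat\mu_a\|_1\le2e^{a-ba^2}.$$

*Proof.* Put $h=2ba$. If $h<1$, then $ba^2<a$ and $\mu_a=\delta_1$ works.

Otherwise, let $g$ be a bounded sequence and put $H(x)=\sum_ng(n)e^{-\theta x}(\theta x)^n/n!$. Suppose that $\|g\|_\infty\le e^{ba^2}$ and $|H|\le1$ on $[1,x_{\max}]$. For complex $x$,

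$$|H(x)|\le\|g\|_\infty e^{\theta(|x|-\operatorname{Re}x)}.$$

At $x=1+\zeta^2$ we have $|x|-\operatorname{Re}x\le2(\operatorname{Im}\zeta)^2$. Hence

$$\Psi(\zeta)=H(1+\zeta^2)e^{-2\delta\theta\zeta^2}$$

is bounded on the strip $0\le\operatorname{Im}\zeta\le h$. On the upper edge, its modulus is at most $e^{ba^2+h^2/(4b)}=e^{ah}$. On the real line, its modulus is at most one, since $|\Psi|\le e^{ba^2}/T$ where $1+\zeta^2>x_{\max}$. Hadamard's three-lines theorem gives $|H(0)|\le|\Psi(i)|\le e^a$.

By scaling, every bounded $g$ satisfies

$$|H(0)|\le e^a\sup_{[1,x_{\max}]}|H|+e^{a-ba^2}\|g\|_\infty .$$

The right side is the support function of $\{\widehat\mu+v:\|\mu\|\le e^a,\ \|v\|_1\le e^{a-ba^2}\}$, with $\mu$ supported on $[1,x_{\max}]$. This convex subset of $\ell^1$ is closed, being a compact set plus a closed ball. By Hahn–Banach it contains $\widehat\delta_0$. Finally, add a multiple of $\delta_1$, of size at most $e^{a-ba^2}$, to make the mass one. □

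**A dominating law.** Let $n_0=\lceil e^2\theta x_{\max}\rceil$, so that $\log T\le n_0=p^{o(1)}$. Define the probability law

$$\nu=\frac1{2(n_0+1)}\sum_{n=0}^{n_0}\delta_{\max(1,n/\theta)}+\frac1{2A}\sum_{a=1}^A\frac{|\mu_a|}{\|\mu_a\|}$$

on $[1,n_0/\theta]$. Put $\mu_0=\nu$, $d_a=\mu_{a+1}-\mu_a$ for $0\le a<A$, and $d_A=\delta_0-\mu_A$. Each $d_a$ has mass zero, and $\delta_0-\nu=\sum_{a=0}^Ad_a$. We claim

$$|d_a|\le16Ae^a\nu\quad(a<A),\qquad |\widehat d_a(n)|\le p^Ce^{-ba^2}\widehat\nu(n)\quad(a\le A,\ n\ge0). \tag{A.2}$$

The first bound follows from $|\mu_a|\le4Ae^a\nu$, and it implies the second for $a=0$. Now let $a\ge1$.

For $n\le n_0$, the atom at $\max(1,n/\theta)$ gives

$$\widehat\nu(n)\ge\frac{\min\{e^{-\theta},(e\sqrt{n_0})^{-1}\}}{2(n_0+1)}\ge\frac1p,$$

so Lemma 5 suffices. For $n>n_0$ and $x\le x_{\max}$, the Poisson probability of $n$ at mean $\theta x$ is at most $e^{n_0-2n}\le1/T$ times that at mean $n_0$. The atom at $n_0/\theta$ and the bound $\|d_a\|\le p^C$ then give (A.2).

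### A.3 Necessity in Theorem 1

We show that $M\le(1-2\delta)\theta\kappa$ paths do not suffice in the probe design.

**Reduction to Poisson counts.** Declare $k=\lfloor\delta p\theta/n_0\rfloor=p^{1-o(1)}$ cells active. For $x\in(\{0\}\cup[1,n_0/\theta])^k$, give active cell $j$ weight $x_j/\kappa$ and every other cell weight $1/\kappa$. Choose the hub weight so that the hub and inactive cells total $1-\delta$. Give the probes of empty cells arbitrarily small positive weights, and normalize.

The total weight lies in $[1-\delta,1]$. The resulting balanced law $P_x$ is therefore regular when $x$ has no zero coordinate.

Give the auditor a Poisson sample with intensity $\theta\kappa$ times these weights. It has fewer than $M$ points with probability at most $e^{-c\theta\kappa}=o(1/T)$. The probe weights can be chosen so that a probe appears with probability $o(1/T)$. Apart from probes, the sample depends on $x$ only through independent $\operatorname{Poisson}(\theta x_j)$ counts.

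It thus suffices to construct a null mixture and an alternative mixture whose laws of counts and outcome have squared Hellinger distance $o(1/T)$. Drawing independently from them at each origin makes the two $T$-origin laws $o(1)$ apart in total variation. Every valid audit then has power at most $\alpha+o(1)<1-\alpha$.

**A smooth family of priors.** For $u=(u_0,\dots,u_{A-1})\in[-1,1]^A$, put

$$\nu_u=\nu+\sum_{a<A}\frac{u_a}{c_a}d_a,\qquad c_a=32A^2e^a .$$

By (A.2), this is a probability law with $\nu_u\ge\nu/2$. Let $n_1=\lceil10\log T\rceil$, and let $\pi(u)$ be the probability density proportional to $\prod_a(1-u_a^2)^{n_1}$. Write $\Pi[h]=\int\nu_u^{\otimes k}h(u)\,du$. For $0\le j\le6$, define

$$\mathsf Z_j=\int\operatorname{Sym}\big[\delta_0^{\otimes j}\otimes\nu_u^{\otimes(k-j)}\big]\pi\,du,\qquad \mathsf D_j=\int\operatorname{Sym}\big[(\delta_0-\nu_u)^{\otimes j}\otimes\nu_u^{\otimes(k-j)}\big]\pi\,du,$$

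where $\operatorname{Sym}$ averages over coordinate permutations. The binomial theorem gives

$$\mathsf Z_j=\sum_{i\le j}\binom ji\mathsf D_i,\qquad \mathsf D_6=\sum_{j\le6}(-1)^j\binom6j\mathsf Z_j,\qquad \mathsf Z_0=\mathsf D_0=\Pi[\pi]. \tag{A.3}$$

Write $\mathsf F\approx\mathsf F'$ if the count laws of these signed priors differ by $E_1+E_2$, where

$$|E_1|\le p^CT^{-(1+\delta)/2}\,\widehat{\Pi[\pi]}\ \text{ pointwise},\qquad \|E_2\|_1\le p^CT^{-2}.$$

**Removing the empty cells.** Expand $\mathsf D_j$ using

$$\delta_0-\nu_u=\sum_{a<A}(c_a-u_a)\frac{d_a}{c_a}+d_A .$$

There are at most $(A+1)^6$ terms, indexed by $(a_1,\dots,a_j)$. By (A.2) and $\nu_u\ge\nu/2$, those with $\sum_ia_i^2\ge A^2$ contribute an error of type $E_1$.

Every remaining term has all $a_i<A$. With $(k)_j=k(k-1)\cdots(k-j+1)$,

$$\operatorname{Sym}\Big[\bigotimes_{i\le j}\frac{d_{a_i}}{c_{a_i}}\otimes\nu_u^{\otimes(k-j)}\Big]=\frac{\partial_{a_1}\cdots\partial_{a_j}\nu_u^{\otimes k}}{(k)_j}.$$

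Integrate by parts. Boundary terms vanish since $n_1>6$. The remaining terms sum to $\Pi[h_j]$, where

$$h_j=\frac{(-1)^j}{(k)_j}\sum_{\sum a_i^2<A^2}\partial_{a_1}\cdots\partial_{a_j}\Big[\pi\prod_{i\le j}(c_{a_i}-u_{a_i})\Big].$$

Cauchy–Schwarz gives $\sum_ia_i\le\sqrt jA$. For $i\le6$, the $i$th derivative of $(1-u^2)^{n_1}$ has modulus at most $Cn_1^i(1-u^2)^{n_1-i}$. On $\mathcal U=[-\frac12,\frac12]^A$, therefore,

$$|h_j|\le p^{o(1)}e^{\sqrt jA-jL}\,\pi .$$

Outside this cube, $\int_{\mathcal U^c}|h_j|\le p^C(3/4)^{n_1-6}\le p^CT^{-2}$. For $j\ge1$, redefine $h_j$ to vanish there. We obtain $\mathsf D_j\approx\Pi[h_j]$.

The condition $D\le\sqrt2L$ implies $\sqrt j\,\ell\le jL+D$ for every integer $j\ge1$. It also implies $\sqrt6\,\ell\le6L$. Since $A\le(1-\delta)\ell$,

$$|h_j|\le p^{-\delta/2}e^D\pi\quad(1\le j\le6),\qquad |h_6|\le\pi/2. \tag{A.4}$$

**The two mixtures.** The positive measures

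$$\mathsf S^+=\sum_{j=1,3,5}\binom6j\mathsf Z_j,\qquad \mathsf S^-=\sum_{j=2,4,6}\binom6j\mathsf Z_j$$

are supported on vectors with an empty cell. Put $W=e^D/32$, which tends to infinity. By (A.3) and (A.4), there is a function $h$ with $|h|\le W\pi$ such that

$$\mathsf S^-\approx\Pi[h],\qquad \mathsf S^+\approx\Pi[h+\pi-h_6].$$

Define positive measures on pairs $(x,Y)$ by

$$\begin{aligned}\mathsf N&=\mathsf S^+\otimes\delta_{y_+}+\mathsf S^-\otimes\delta_{y_-}+\Pi[W\pi-h]\otimes(\delta_{y_+}+\delta_{y_-}),\\ \mathsf A&=\Pi[W\pi+\pi-h_6]\otimes\delta_{y_+}+\Pi[W\pi]\otimes\delta_{y_-}.\end{aligned}$$

After normalization, $\mathsf N$ is a mixture of null pairs. By (1), its first two parts have negative component and its third has component zero.

To realize $\mathsf A$, draw $u$ with density proportional to $(2W+1)\pi-h_6$, and then draw $x\sim\nu_u^{\otimes k}$. Use the outcome law on $\{y_+,y_-\}$ with

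$$Q(y_+)-Q(y_-)=\frac{\pi-h_6}{2W\pi+\pi-h_6}\ge\frac1{8W}.$$

Each $P_x$ here is regular, and (1) gives $\Delta\ge\sqrt\kappa/(32W)=\epsilon$.

For each outcome, the two priors on $x$ are related by $\approx$, and the alternative dominates $\Pi[\pi]$. If $a,a'\ge0$ and $a'-a=E_1+E_2$ with $|E_1|\le\gamma a$, then

$$(\sqrt{a'}-\sqrt a)^2\le4\gamma^2a+2|E_2|.$$

Indeed, use the bound $(a'-a)^2/a$ when $|E_2|<|E_1|$, and $|a'-a|$ otherwise. Sum over counts and outcomes. Then normalize, using $\big\|v/\|v\|-v'/\|v'\|\big\|\le2\|v-v'\|/\|v\|$ for the square-root vectors. The squared Hellinger distance is at most $p^CT^{-1-\delta}=o(1/T)$. □

### A.4 Proof of Proposition 3

Write $R=R_n$ and $r_i=r_P(X_i)$. Let $z_i$ be the sweep $w_i$ with $r_P$ in place of $f$. Then $w_n=(I-R)\beta+z_n$. Putting $u_i=v_i-B\beta$ and $\bar u=m^{-1}\sum_{i<m}u_i$ gives

$$u_0=\operatorname{adj}(I-R)z_n,\qquad U(y)=Br_P(y)-\phi(y)^\top\bar u .$$

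**Exactness.** We have the ordered product

$$\begin{pmatrix}R&z_n\\0&1\end{pmatrix}=(I-H_n)\cdots(I-H_1),\qquad H_i=\begin{pmatrix}\phi_i\\0\end{pmatrix}\begin{pmatrix}\phi_i^\top&-r_i\end{pmatrix}.$$

For rank-one $H$, the exterior power satisfies $\wedge^k(I-H)=I-\mathrm d_k(H)$. Here $\mathrm d_k$ is the derivative of $\wedge^k$ at the identity, a linear map. By multiplicativity and independence, the expected $k$th exterior power of the product is $\{I-\mathrm d_k(\mathbb EH_1)\}^n$. Since $\mathbb E\phi r_P=0$, all expected minors are the same as if $r_P$ vanished identically.

By Cramer's rule and multilinearity, each coordinate of $u_0$ is a fixed linear combination of these minors. Thus $\mathbb Eu_0=0$, and $\mathbb Eu_i=(I-G)^i\mathbb Eu_0=0$.

Likewise, $B=\sum_k(-1)^k\operatorname{tr}\wedge^kR$, and $\mathrm d_k(G)$ has eigenvalues $\sum_{j\in J}\lambda_j$ over $|J|=k$. This gives (3). As $\sum_j\lambda_j\le1$, inclusion–exclusion identifies (3) as a coverage probability. It is nonnegative, and at least $1-\mu$ for regular $P$ by a union bound. Both statistics are polynomials in bounded quantities, so they are bounded.

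**Moments of the determinant.** Assume regularity and $\mu\le1$. Put

$$\mathcal W=\exp(\|I-R\|_F^2-p)=\exp(\|R\|_F^2-2\operatorname{tr}R).$$

Applying $x\le e^{x-1}$ to squared singular values gives $B^2\le\mathcal W$ and $\|\operatorname{adj}(I-R)\|^2\le e\mathcal W$. We show that

$$\mathbb E\mathcal W^2\le e^{C\mu}. \tag{A.5}$$

First, $\|R_i\|_F^2\le\|R_{i-1}\|_F^2-\|R_{i-1}^\top\phi_i\|^2$. The subtracted term lies in $[0,1]$ and has conditional mean at least $\|R_{i-1}\|_F^2/\kappa$. For $\gamma\ge0$, convexity gives

$$\mathbb Ee^{\gamma\|R_i\|_F^2}\le\mathbb Ee^{\gamma'\|R_{i-1}\|_F^2},\qquad \gamma'=\gamma-(1-e^{-\gamma})/\kappa\ge0.$$

Convexity also gives $e^{\gamma'}-1\le e^{-1/\kappa}(e^\gamma-1)$. Iterating,

$$\log\mathbb Ee^{\gamma\|R_i\|_F^2}\le(e^\gamma-1)pe^{-i/\kappa}. \tag{A.6}$$

Next, $\operatorname{tr}\{(I-G)^{n-i}R_i\}$ is a martingale that starts at a nonnegative value and ends at $\operatorname{tr}R$. Its increments are the centered versions of $-\phi_i^\top R_{i-1}(I-G)^{n-i}\phi_i$, so they are bounded by 2. With $g_j$ the eigenvectors of $G$, its predictable variance is at most

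$$V=\sum_j\sum_{i=1}^n\lambda_j(1-\lambda_j)^{2(n-i)}\|R_{i-1}g_j\|^2 .$$

For each $j$, the norms are nonincreasing in $i$, and the weights through index $i$ sum to at most $e^{-2(n-i)/\kappa}$. Let $\omega$ be the probability vector with exactly these partial sums. Summation by parts gives $V\le\sum_i\omega_i\|R_{i-1}\|_F^2$. Hölder's inequality and (A.6) yield

$$\log\mathbb Ee^{\gamma V}\le(e^\gamma-1)\sum_i\omega_ipe^{-(i-1)/\kappa}\le C(e^\gamma-1)\mu,$$

since $\omega_1=e^{-2(n-1)/\kappa}$ and $\omega_i\le(2/\kappa)e^{-2(n-i)/\kappa}$ for $i>1$.

Let $N=\operatorname{tr}R-\mathbb E\operatorname{tr}R$. Bounded increments give $\mathbb Ee^{-16N-C_0V}\le1$ for an absolute $C_0$. Since $\mathcal W^2\le e^{2\|R\|_F^2-4N}$, Hölder's inequality gives

$$\mathbb E\mathcal W^2\le\big(\mathbb Ee^{4\|R\|_F^2}\big)^{1/2}\big(\mathbb Ee^{C_0V}\big)^{1/4}.$$

This proves (A.5). In particular, $\mathbb EB^2\le1+C\mu$.

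**The initial error.** For $\|\phi\|\le1$, expanding the square gives the standard LMS inequality (Hassibi et al., 1996):

$$\|z+\phi(r-\phi^\top z)\|^2\le\|z\|^2+r^2-(\phi^\top z)^2. \tag{A.7}$$

Let $a_i$ be the squared inner product of $\phi_i$ with $z_{i-1}/\|z_{i-1}\|$, using a fixed unit vector if $z_{i-1}=0$. It lies in $[0,1]$ and has conditional mean at least $1/\kappa$. Thus

$$\|z_n\|^2\le\sum_ir_i^2\prod_{j>i}(1-a_j),\qquad \mathbb E\Big[\prod_{j>i}(1-a_j)^2\,\Big|\,X_i\Big]\le e^{-(n-i)/\kappa}.$$

Replacing one path changes $R$ by at most 2 in nuclear norm, and $\|I-R\|\le2$. Hence $\log\mathcal W$ changes by at most 8, and $\mathbb E[\mathcal W^2\mid X_i]\le e^{16}\mathbb E\mathcal W^2\le C$. Conditional Cauchy–Schwarz now gives

$$\mathbb E\|u_0\|^2\le e\,\mathbb E\big[\mathcal W\|z_n\|^2\big]\le C\sigma^2\sum_ie^{-(n-i)/(2\kappa)}\le C\kappa\sigma^2.$$

**Averaging.** Write $\|u\|_G^2=u^\top Gu$. Apply (A.7) to the second block, with residuals $Br_{n+i}$. Since $m\ge\kappa$,

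$$\mathbb E\|u_m\|^2+\sum_{i<m}\mathbb E\|u_i\|_G^2\le\mathbb E\|u_0\|^2+m\sigma^2\mathbb EB^2\le Cm\sigma^2 .$$

Moreover, $u_i=(I-G)u_{i-1}+\zeta_i$ for martingale differences with $\mathbb E\|\zeta_i\|^2\le\sigma^2\mathbb EB^2+\mathbb E\|u_{i-1}\|_G^2$. Summing gives $mG\bar u=u_0-u_m+\sum_i\zeta_i$. Hence

$$\mathbb E\|\bar u\|_G^2\le\kappa\,\mathbb E\|G\bar u\|^2\le C\kappa\sigma^2/m .$$

By orthogonality, $\mathbb EU(Y)^2=\sigma^2\mathbb EB^2+\mathbb E\|\bar u\|_G^2$, which completes the proof. □

### A.5 Proof of Theorem 2

**Attainment.** We may assume $s\ge4$. Use the Sweep pair with $m=\lfloor\kappa s/2\rfloor$, so that $\mu\le e^{-s/2}$. Put $v=\mathbb EU(Y)^2$ for $Y\sim P$, and choose the stake $\lambda=c(P)\epsilon/v$.

For small $\epsilon$, all factors $1+\lambda U$ are positive, and exactness makes the audit valid. Under $Q_\epsilon$, their mean logarithm is $(1+o(1))c(P)^2\epsilon^2/(2v)$. The overshoot is $O(\epsilon)$. Wald's identity and Proposition 3 give

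$$\operatorname{eff}_M(P)\ge c(P)^2\sigma^2/v\ge1-C/s .$$

**Upper bounds.** We use the following inequality (Wald, 1945). If iid observations have law $\mathsf A$, and a stopping time is finite with probability at most $\alpha$ under iid $\mathsf N$, then

$$\mathbb E_{\mathsf A}T_{\rm stop}\cdot\operatorname{KL}(\mathsf A\|\mathsf N)\ge\log(1/\alpha).$$

It applies to every mixture $\mathsf N$ of null pairs. Take $P=P^\circ$ in the probe design. The residual is zero on the hub and $\pm1$ on the cells, so $\sigma^2=K/\kappa$. Put $h=\epsilon/\sigma^2$. Both null mixtures below use $(P^\circ,P^\circ(\cdot\mid\text{hub}))$ with probability $1-\sigma^2$.

In the first mixture, use $(P^\circ,P^\circ(\cdot\mid\text{cells}))$ with probability $\sigma^2(1-h)$. With probability $\sigma^2h$, delete a uniformly chosen cell, renormalize, give its probe mass $\epsilon^3$, and use $Q^+$. This is a null pair by (1).

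The likelihood ratio of null to alternative equals one unless $Y$ is a state $(j,+)$. There it equals

$$1+\frac{2h}{1+h}(\Gamma-1)+O(\epsilon^3),\qquad \Gamma=\frac{\#\{\text{cells missed by the paths}\}}{K(1-1/\kappa)^M}.$$

Since $\mathbb E\Gamma=1$, Taylor expansion gives $\operatorname{KL}=\epsilon^2\operatorname{Var}(\Gamma)/\sigma^2+o(\epsilon^2)$. The events of missing two distinct cells are negatively correlated, so $\operatorname{Var}\Gamma\le(1-1/\kappa)^{-M}/K$. For $s\le0$,

$$(1-1/\kappa)^{-M}/K\le e^{M/(\kappa-1)}/K\le4e^s. \tag{A.8}$$

The efficiency is therefore at most $2\operatorname{Var}\Gamma\le8e^s$.

In the second mixture, with probability $\sigma^2$, choose a uniform cell and tilt its target mean to $h'$ in the forecast. Draw the outcome from that tilted cell. The component is zero, and

$$\operatorname{KL}=\tfrac12\sigma^2\{(h-h')^2+h'^2M/\kappa\}(1+o(1)).$$

Choosing $h'=h\kappa/(M+\kappa)$ bounds the efficiency by $M/(M+\kappa)$. □

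### A.6 Proof of Proposition 4

Let $P_0$ be any law whose support consists of the hub states and all cell states outside cell $j$. Consider $(1-t)P_0+t\delta_{(j,\pm)}$ for $0<t<1$. These laws have nonsingular Gram matrices. Their residuals $r_\pm$ do not depend on $t$, and they differ because $\beta_j=\pm1$.

Expectations of scores are polynomials in the law. Letting $t\downarrow0$ in the exactness identity gives

$$\mathbb E_{P_0}U(\cdot)=c(P_0)r_+=c(P_0)r_- .$$

Hence $c(P_0)=0$ and $\mathbb E_{P_0}U(y)=0$ for every $y$. Multinomial counts are complete. Under $P^\circ$, the conditional mean of $U(y)$ given the counts therefore vanishes whenever a cell is missed.

Set the betting factor to one on each batch that covers every cell. The modified wealth is a nonnegative martingale, so it reaches $1/\alpha$ with probability at most $\alpha$. It agrees with the original wealth until the first covering batch.

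Multinomial counts are negatively associated (Joag-Dev & Proschan, 1983). A batch therefore covers every cell with probability at most

$$\{1-(1-1/\kappa)^M\}^K\le\exp(-e^{-s}/4),$$

by (A.8). A union bound over the $T$ origins completes the proof. □
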